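# Optimal Approximation under Orthogonality Constraints via Mathematical Programming with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a convex quadratic form over real matrices with orthonormal columns is the matrix counterpart of binary quadratic optimization. The best approximation ratio known for it is $1/(2\sqrt2)$, while every ratio above $1/2$ is NP-hard. We close this gap. We lift the equilibrium constraint (MPEC) formulation of Yuan and Ghanem to several copies of the variable, and prove that an alternating exact penalty method reaches the global optimum of the lifted problem at a polynomial rate. We then round the copies with one gradient evaluation and one singular value decomposition. The result is a feasible matrix whose expected value is at least half of the optimum. For $N$ copies the rounding keeps a fraction $(N+1)/(2N)$, which is best possible for every odd $N$. The main tool is a sharp noncommutative Khintchine inequality for real random coefficients. For random signs it shows that the best constant in the nuclear norm is $1/\sqrt2$, which Haagerup and Musat had placed between $1/\sqrt3$ and $1/\sqrt2$.

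**Table 1.** Worst-case ratios for problem (1). SDP stands for semidefinite programming.

| Method and reference | Description | Ratio |
|---|---|---|
| Nemirovski [4], So [5] | SDP, then rescale a sample | $\Omega(1/\log n)$ |
| Cory-Wright and Pauphilet [8] | SDP, then project a sample | $1/3$ |
| Naor, Regev and Vidick [6] | SDP, round over $\mathbb C$, then over $\mathbb R$ | $1/(2\sqrt2)\approx0.354$ |
| Two copies [this paper] | any complex local maximizer, then Algorithm 2 | $3/8$ |
| Lifted MPEC [this paper] | Algorithm 1, then Algorithm 2 | $\mathbf{1/2}$ |
| Briët, Regev and Saket [7] | NP-hardness | above $1/2$ |

## 1. Introduction

Our subject is the orthogonality constrained problem

$$\mathrm{OPT}=\max_X\ q(X)\triangleq\langle X,QX\rangle,\quad \text{s.t. } X\in\mathbb O\triangleq\{X\in\mathbb R^{n\times r}\mid X^TX=I_r\},\tag{1}$$

where $n\ge r$ and $Q\neq0$ is a self-adjoint positive semidefinite operator on $\mathbb R^{n\times r}$. No further structure is assumed.

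Problem (1) covers principal component analysis with a different covariance for each component, generalized Procrustes alignment and orthogonal synchronization [6, 8, 9]. When $n=r$ and $q$ depends only on the diagonal of $X$, it is convex quadratic maximization over $\{-1,+1\}^n$. It is therefore NP-hard. Its local maximizers can also be arbitrarily poor (Section 4).

Yuan and Ghanem [1] treat binary constraints by Mathematical Programming with Equilibrium Constraints (MPEC). They keep one variable in a box and another in a Euclidean ball, tie the two by a single bilinear equation, and minimize an exact penalty by alternation. They note that the spectral norm ball gives the same description of $\mathbb O$. They end with two directions: optimality guarantees like that of Goemans and Williamson [2], and algorithms for orthogonality constraints. We pursue the two together, and obtain the best guarantee that an efficient method for (1) can have.

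We make three contributions. **(a)** We give a lifted version of the exact penalty method and prove a polynomial bound on the number of iterations needed to approach its *global* optimum (Theorem 1). **(b)** We round its output to a point of $\mathbb O$ with expected value at least $\mathrm{OPT}/2$ (Theorems 3 and 4). This is our main result. To our knowledge it is the first improvement on [6], and it matches the hardness bound of [7]. **(c)** We prove the sharp matrix inequality behind the rounding (Theorem 2). It gives the best constants in the noncommutative Khintchine inequality for random signs and in the real noncommutative little Grothendieck inequality.

Section 2 reviews earlier work, and Section 3 contains the algorithms and their analysis. Section 4 draws consequences, Section 5 shows that the bounds are tight, and Section 6 concludes.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and we put $|A|=(A^TA)^{1/2}$ and $d=nr$. A bold letter $\mathbf X=(X_1,\dots,X_N)$ is a tuple of $n\times r$ matrices. We identify it with the $d\times N$ matrix whose columns are the vectorized $X_k$. Thus $\langle\mathbf X,\mathbf V\rangle=\sum_k\operatorname{tr}(X_k^TV_k)$, and operators on $\mathbb R^{n\times r}$ act on $\mathbf X$ from the left. Finally, $q(\mathbf X)=\sum_kq(X_k)$, and $X(\xi)=\sum_k\xi_kX_k$ for $\xi\in\mathbb R^N$.

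## 2. Related Work

Methods for (1) fall into two groups. The first rounds a semidefinite relaxation (see Table 1). In the binary case Nesterov [3] obtained the ratio $2/\pi$. Bandeira, Kennedy and Singer [9] extended this to objectives with the block structure of synchronization. For general $Q$, the guarantees in [4, 5] decay with the dimension. Naor, Regev and Vidick [6] obtained the ratio $1/2$ over *complex* unitary matrices, even for bilinear objectives, by making an inequality of Haagerup [16] algorithmic. Their passage to real matrices loses another factor $\sqrt2$. Cory-Wright and Pauphilet [8] analyze the simpler rule of projecting a Gaussian sample onto $\mathbb O$.

The second group works with a nonconvex formulation. It includes the MPEC methods [1], the generalized power method [11] and factorized relaxations [10]. For synchronization, such methods have recovery guarantees under assumptions on the noise and the graph [12, 13]. Our lifted problem is the relaxation used in [6, 8], factorized as in [10] and written in the form of [1].

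Rounding for (1) is governed by lower bounds on $\mathbb E\|\sum_k\xi_kA_k\|_*$, first proved by Lust-Piquard and Pisier [14]; see [21] for a survey. Haagerup and Musat [15] found the sharp constant $1/\sqrt2$ for complex Gaussians and for uniform phases. Their proof uses fourth moments. Real variables have larger fourth moments, and for signs the method gives $1/\sqrt3$.

We use no fourth moments. From Latała and Oleszkiewicz [18] we take the observation that even functions have twice the usual spectral gap. From Araki and Yamagami [19] we take a Lipschitz estimate for the matrix absolute value. These two facts give an inequality in the Frobenius norm. The new step is to apply that inequality to a supporting functional of a suitable convex set, which transfers it to the nuclear norm without loss.

## 3. Proposed Optimization Algorithms

We first lift the problem, then solve the lifted problem, and finally round its solution. Ratios do not depend on the scale of $Q$, so in this section its largest eigenvalue is $1$.

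### 3.1 Lifted Reformulation

The role of the box is played by the compact convex set

$$\mathcal C_N=\Big\{\mathbf X\ \Big|\ \sum_{k=1}^NX_kX_k^T\preceq I_n,\ \ \sum_{k=1}^NX_k^TX_k\preceq I_r\Big\}.$$

The MPEC with $N$ copies is

$$\mathrm{OPT}_N=\max_{\mathbf X\in\mathcal C_N,\ \|\mathbf V\|_F^2\le r}\ q(\mathbf X),\quad\text{s.t. }\langle\mathbf X,\mathbf V\rangle=r.\tag{2}$$

For $N=1$ its constraints are those proposed in [1].

**Lemma 1.** *Let $\mathbf X\in\mathcal C_N$ and $\|\mathbf V\|_F^2\le r$. Then $\langle\mathbf X,\mathbf V\rangle\le r$, with equality if and only if $\mathbf V=\mathbf X$ and $\sum_kX_k^TX_k=I_r$. Moreover, for every $N$,*
$$1\le\mathrm{OPT}=\mathrm{OPT}_1\le\mathrm{OPT}_N\le\mathrm{OPT}_d .$$

*Proof.* (i) We have $\|\mathbf X\|_F^2=\operatorname{tr}\sum_kX_k^TX_k\le r$, with equality exactly when the sum is $I_r$. The first claim follows from the Cauchy–Schwarz inequality. It gives $\mathrm{OPT}_1=\mathrm{OPT}$, and appending zero matrices gives $\mathrm{OPT}_1\le\mathrm{OPT}_N$.

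(ii) The value $q(\mathbf X)$ and the two sums defining $\mathcal C_N$ are linear functions of the $d\times d$ matrix $\mathbf X\mathbf X^T$. This matrix has a factorization with $d$ columns, so $\mathrm{OPT}_N\le\mathrm{OPT}_d$.

(iii) Let $QE=E$ with $\|E\|_F=1$, and choose $U\in\mathbb O$ with $\langle E,U\rangle=\|E\|_*$. Then $q(U)\ge\langle E,U\rangle^2\ge1$. ∎

Step (ii) also shows that $\mathrm{OPT}_d$ is the value of an SDP in the variable $\mathbf X\mathbf X^T$.

### 3.2 Exact Penalty Method

Take $N=d$, so that $\mathbf X$ and $\mathbf V$ are square. The function $f(\mathbf X)=\|\mathbf X\|_F^2-q(\mathbf X)$ is convex and nonnegative, and it equals $r-q(\mathbf X)$ on the feasible set of (2). We minimize

$$\mathcal J_\mu(\mathbf X,\mathbf V)=f(\mathbf X)+2\big(r-\langle\mathbf X,\mathbf V\rangle\big)-\mu\log\det(n\mathbf V\mathbf V^T)\tag{3}$$

over $\mathbf X\in\mathcal C_d$ and $\|\mathbf V\|_F^2\le r$. The last term is omitted when $\mu=0$.

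> **Algorithm 1. Lifted exact penalty method for (2)**
>
> (S.0) Given $\epsilon\in(0,1/2]$, set $\mu=\epsilon/(4d)$, $T=\lfloor 8nr^3/\epsilon^2\rfloor+1$, $\mathbf X^0=\mathbf V^0=I_d/\sqrt n$ and $t=0$.
>
> (S.1) Primal step: $\mathbf X^{t+1}\in\arg\min\{\mathcal J_\mu(\mathbf X,\mathbf V^t)\mid\mathbf X\in\mathcal C_d\}$.
>
> (S.2) Dual step: $\mathbf V^{t+1}\in\arg\min\{\mathcal J_\mu(\mathbf X^{t+1},\mathbf V)\mid\|\mathbf V\|_F^2\le r\}$.
>
> (S.3) Increase $t$ by one. If $t<T$, return to (S.1). Otherwise output the primal iterate with the largest value of $q$.

Four features of the algorithm are worth noting.

**(a) Initialization.** The starting tuple consists of the matrix units $E_{ab}$ divided by $\sqrt n$. Its two sums are $(r/n)I_n$ and $I_r$, so it lies in $\mathcal C_d$.

**(b) Fixed penalty.** The penalty parameter stays at $2$. Lemma 2 shows that this value is already exact.

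**(c) $\mathbf V$-Subproblem.** The minimizer is invertible and satisfies $\|\mathbf V\|_F^2=r$. It is computed from one singular value decomposition (SVD) and one scalar equation; see Appendix A. For $\mu=0$ the step becomes the normalization used in [1].

**(d) $\mathbf X$-Subproblem.** This is a convex quadratic problem over the intersection of two spectral norm balls. As in [1], the analysis assumes that subproblems are solved exactly.

**Theoretical Analysis.** We begin with exactness.

**Lemma 2.** *Every $\mathbf X\in\mathcal C_d$ satisfies $q(\mathbf X)\le\mathrm{OPT}_d$. The global minimizers of $\mathcal J_0$ are exactly the solutions of (2) with $N=d$.*

*Proof.* Let $S_1=I_n-\sum_kX_kX_k^T$ and $S_2=I_r-\sum_kX_k^TX_k$. Since $n\ge r$, we have $\operatorname{tr}S_1\ge\operatorname{tr}S_2$. If $S_2\ne0$, append to $\mathbf X$ the $d$ matrices $S_1^{1/2}E_{ab}S_2^{1/2}/\sqrt{\operatorname{tr}S_1}$. This adds $(\operatorname{tr}S_2/\operatorname{tr}S_1)S_1\preceq S_1$ to the first sum and $S_2$ to the second. The resulting tuple is feasible for (2), and its value is at least $q(\mathbf X)$. Lemma 1 now gives $q(\mathbf X)\le\mathrm{OPT}_d$.

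Next,
$$\min_{\mathbf V}\mathcal J_0(\mathbf X,\mathbf V)=r-q(\mathbf X)+\big(\sqrt r-\|\mathbf X\|_F\big)^2\ge r-\mathrm{OPT}_d .$$
Equality holds exactly when $q(\mathbf X)=\mathrm{OPT}_d$ and $\|\mathbf X\|_F^2=r$. In that case the minimizing $\mathbf V$ is $\mathbf X$. ∎

The next two lemmas show that a single number bounds the global optimality gap from above and controls the progress of the dual step.

**Lemma 3.** *Let $\mathbf V=\mathbf V^t$ and $\mathbf X=\mathbf X^{t+1}$. Then $\mathbf X=M\mathbf V$ for a symmetric positive definite matrix $M$. Put $m=\lambda_{\max}(M)$ and $\bar m=\langle\mathbf X,\mathbf V\rangle/r$. Then $0<\bar m\le1$ and*
$$\mathrm{OPT}_d-q(\mathbf X)+\|\mathbf X-\mathbf V\|_F^2\le r(m-\bar m).\tag{4}$$

*Proof.* The primal step is a convex problem, and $\mathbf X=0$ is strictly feasible. Hence the two constraints have multipliers $P\succeq0$ and $R\succeq0$. Define the positive semidefinite operator $D:Y\mapsto PY+YR$, and let $\delta=\operatorname{tr}P+\operatorname{tr}R$. Stationarity and complementary slackness read
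$$(I-Q+D)\mathbf X=\mathbf V,\qquad\langle\mathbf X,D\mathbf X\rangle=\delta.\tag{5}$$
The operator $I-Q+D$ is positive semidefinite, and it is invertible because $\mathbf V$ is. Let $M$ be its inverse. Then $\bar m>0$, and $\bar m\le1$ by Lemma 1.

Let $\mathbf Y$ solve (2). Since $\|\mathbf Y\|_F^2=r$ and $\langle\mathbf Y,D\mathbf Y\rangle\le\delta$,
$$r-\mathrm{OPT}_d+\delta\ \ge\ \langle\mathbf Y,M^{-1}\mathbf Y\rangle\ \ge\ r/m\ \ge\ r(2-m).$$
Pairing the first equation of (5) with $\mathbf X$ gives
$$\delta=q(\mathbf X)+r\bar m-\|\mathbf X\|_F^2=q(\mathbf X)+r(1-\bar m)-\|\mathbf X-\mathbf V\|_F^2 .$$
Substituting this into the previous inequality yields (4). ∎

**Lemma 4.** *In the setting of Lemma 3, let $\eta=\epsilon/(2r)$. If $m-\bar m\ge2\eta$, then the dual step decreases $\mathcal J_\mu$ by at least $\mu\eta$.*

*Proof.* It suffices to exhibit one feasible point with this decrease. Let $z$ be a unit vector with $Mz=mz$, and set
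$$s=\frac{\|\mathbf V^Tz\|_2^2}{r}\le1,\qquad y=\eta s\Big(1+\frac\eta2\Big),\qquad\mathbf V'=\frac{(I+\eta zz^T)\mathbf V}{\sqrt{1+2y}} .$$
Then $\|\mathbf V'\|_F^2=r$. Since $\eta\le1/4$, we have $y\le\frac98\eta s\le\frac12$.

From $\mathbf X=M\mathbf V$ we get $\langle\mathbf X,\mathbf V'\rangle=r(\bar m+\eta ms)/\sqrt{1+2y}$. Using $\sqrt{1+2y}\le1+y$ and $\bar m\le1$,
$$\langle\mathbf X,\mathbf V'-\mathbf V\rangle\ \ge\ \frac{r\eta s\,(m-\bar m-\bar m\eta/2)}{1+y}\ \ge\ r\eta^2s .$$
The logarithm of the determinant in (3) changes by
$$2\log(1+\eta)-d\log(1+2y)\ \ge\ \eta-2dy .$$
Because $2\mu d=r\eta$, the total decrease is at least $2r\eta^2s-r\eta y+\mu\eta\ge\mu\eta$. ∎

**Theorem 1. Global Convergence Rate.** *The output $\mathbf X\in\mathcal C_d$ of Algorithm 1 satisfies $q(\mathbf X)\ge(1-\epsilon)\mathrm{OPT}_d$.*

*Proof.* All three terms of (3) are nonnegative. For the last one, use $\operatorname{tr}(n\mathbf V\mathbf V^T)\le d$ and the arithmetic–geometric mean inequality. Also $\mathcal J_\mu(\mathbf X^0,\mathbf V^0)\le r$, and no step increases $\mathcal J_\mu$.

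Since $T\mu\eta>r$, Lemma 4 shows that $m-\bar m<2\eta$ in some iteration. By (4), the primal iterate of that iteration has value at least $\mathrm{OPT}_d-\epsilon$. Finally, $\mathrm{OPT}_d\ge1$ by Lemma 1. ∎

### 3.3 Rounding Method

It remains to merge the copies into one matrix with orthonormal columns.

> **Algorithm 2. Gradient rounding of a tuple $\mathbf X=(X_1,\dots,X_N)$**
>
> (S.0) Draw $\xi$ uniformly from the sphere of radius $\sqrt N$ in $\mathbb R^N$.
>
> (S.1) Form $A=Q\,X(\xi)$.
>
> (S.2) Output $U\in\arg\max\{\langle A,U\rangle\mid U\in\mathbb O\}$.

**(a) $U$-Subproblem.** If $A=U_1\Sigma U_2^T$ is a thin SVD, we take $U=U_1U_2^T$. Then $\langle A,U\rangle=\|A\|_*$.

**(b) Use of the gradient.** The matrix projected onto $\mathbb O$ is the gradient of $q$ at the sample, whereas [8] projects the sample itself. Thus (S.1) and (S.2) form one step of the generalized power method [11].

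**Theoretical Analysis.** We treat two distributions of $\xi$ at once, each with its own constant:
$$\kappa=\frac{N+1}{2N}\ \text{ for the sphere of radius }\sqrt N,\qquad\kappa=\frac12\ \text{ for }\{-1,+1\}^N .$$
Both distributions are uniform, and both satisfy $\mathbb E\,\xi\xi^T=I_N$.

The first lemma is known [19]. We include its short proof.

**Lemma 5.** *For all $A,B\in\mathbb R^{n\times r}$,*
$$\big\||A|-|B|\big\|_F^2+\big\||A^T|-|B^T|\big\|_F^2\le2\|A-B\|_F^2 .$$

*Proof.* Let $H$ and $K$ be symmetric matrices with orthonormal eigenbases $(u_i)$ and $(v_j)$ and eigenvalues $(\alpha_i)$ and $(\beta_j)$. Then
$$\big\||H|-|K|\big\|_F^2=\sum_{i,j}(|\alpha_i|-|\beta_j|)^2|\langle u_i,v_j\rangle|^2\le\sum_{i,j}(\alpha_i-\beta_j)^2|\langle u_i,v_j\rangle|^2=\|H-K\|_F^2 .$$
Apply this to $H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$, for which $|H|=\operatorname{diag}(|A^T|,|A|)$, and to the matrix $K$ built from $B$ in the same way. ∎

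The next lemma says that averaging cannot shrink the absolute value of a random sum by much.

**Lemma 6.** *Every tuple $\mathbf B=(B_1,\dots,B_N)$ satisfies*
$$\big\|\mathbb E|B(\xi)|\big\|_F^2+\big\|\mathbb E|B(\xi)^T|\big\|_F^2\ \ge\ 2\kappa\,\|\mathbf B\|_F^2 .\tag{6}$$

*Proof.* Let $b=\|\mathbf B\|_F^2$. Regard $\Phi(\xi)=\big(|B(\xi)|,\,|B(\xi)^T|\big)/\sqrt2$ as a function with values in a Euclidean space, whose norm we denote by $\|\cdot\|_2$. The function $\Phi$ is even, and $\mathbb E\|\Phi\|_2^2=\mathbb E\|B(\xi)\|_F^2=b$. By Lemma 5,
$$\|\Phi(\xi)-\Phi(\xi')\|_2\le\|B(\xi-\xi')\|_F .\tag{7}$$
Inequality (6) is equivalent to $\operatorname{Var}\Phi\le(1-\kappa)b$, where $\operatorname{Var}\Phi=\mathbb E\|\Phi\|_2^2-\|\mathbb E\Phi\|_2^2$.

(i) *Signs.* Expand $\Phi(\xi)=\sum_S\hat\Phi(S)\prod_{k\in S}\xi_k$. Since $\Phi$ is even, only sets of even size occur. Let $\xi^{(k)}$ be $\xi$ with its $k$th sign reversed. By Parseval's identity and (7),
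$$2\operatorname{Var}\Phi\le\sum_S|S|\,\|\hat\Phi(S)\|_2^2=\frac14\sum_k\mathbb E\|\Phi(\xi)-\Phi(\xi^{(k)})\|_2^2\le b .$$

(ii) *Sphere.* For $N=1$ the function $\Phi$ is constant, so let $N\ge2$. On the sphere of radius $\sqrt N$, harmonics of degree $\ell$ are eigenfunctions of $-\Delta$ with eigenvalue $\ell(\ell+N-2)/N$. Only even degrees occur in $\Phi$, and the eigenvalue for $\ell=2$ is $2$. Since $\Phi$ is Lipschitz, it follows that $2\operatorname{Var}\Phi\le\mathbb E\|\nabla\Phi\|_2^2$.

Let $e_1,\dots,e_{N-1}$ be an orthonormal basis of the tangent space at $\xi$. Adding $\xi/\sqrt N$ gives an orthonormal basis of $\mathbb R^N$. By (7), at almost every $\xi$,
$$\|\nabla\Phi(\xi)\|_2^2\le\sum_{j=1}^{N-1}\|B(e_j)\|_F^2=b-\frac1N\|B(\xi)\|_F^2 .$$
Hence $2\operatorname{Var}\Phi\le(1-1/N)b=2(1-\kappa)b$. ∎

We now pass from the Frobenius norm to the nuclear norm. Define
$$\nu(\mathbf G)=\Big(\tfrac12\Big\|\sum_kG_k^TG_k\Big\|+\tfrac12\Big\|\sum_kG_kG_k^T\Big\|\Big)^{1/2},$$
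and note that $\nu\le1$ on $\mathcal C_N$.

**Theorem 2. Sharp Noncommutative Khintchine Inequality.** *For all $N$-tuples $\mathbf A$ and $\mathbf G$,*
$$\sqrt\kappa\,\langle\mathbf A,\mathbf G\rangle\ \le\ \nu(\mathbf G)\;\mathbb E\|A(\xi)\|_* .\tag{8}$$
*The same holds for complex matrices, with adjoints in place of transposes and the inner product $\operatorname{Re}\sum_k\operatorname{tr}(A_k^*G_k)$.*

*Proof.* We may assume that $\nu(\mathbf G)=1$.

(i) *A convex set.* Consider the measurable functions $Z$ of $\xi$ with values in $\mathbb R^{n\times r}$ and $\|Z(\xi)\|\le1$, and let
$$\mathcal K=\big\{\big(\mathbb E[\xi_1Z],\dots,\mathbb E[\xi_NZ]\big)\big\}$$
be the set of tuples that they generate. These functions form a closed, bounded, convex subset of $L^2$, which is weakly compact. Hence $\mathcal K$ is compact and convex, and it contains $0$. For every tuple $\mathbf A$,
$$\max_{\mathbf Y\in\mathcal K}\langle\mathbf A,\mathbf Y\rangle=\max_Z\mathbb E\langle A(\xi),Z(\xi)\rangle=\mathbb E\|A(\xi)\|_* ,\tag{9}$$
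where the maximum is attained by the partial isometry in the polar decomposition of $A(\xi)$.

Let $\tau\ge0$ be the largest number with $\tau\mathbf G\in\mathcal K$. If $\tau\ge\sqrt\kappa$, then $\sqrt\kappa\,\mathbf G\in\mathcal K$, and (8) follows from (9). It remains to prove that $\tau^2\ge\kappa$.

(ii) *A supporting functional.* Fix a function $Z$ as above with $\mathbb E[\xi_kZ]=\tau G_k$ for all $k$. The point $\tau\mathbf G$ lies on the boundary of $\mathcal K$. So there is a tuple $\mathbf B\ne0$ such that $\tau\mathbf G$ maximizes $\langle\mathbf B,\cdot\rangle$ over $\mathcal K$. By (9),
$$\mathbb E\langle B(\xi),Z(\xi)\rangle=\mathbb E\|B(\xi)\|_* .$$
The integrand on the left never exceeds the one on the right, so they agree almost surely.

Fix $\xi$ where they agree, and write the SVD $B(\xi)=\sum_i\sigma_iu_iv_i^T$ with all $\sigma_i>0$. Then $u_i^TZ(\xi)v_i=1$ for each $i$. Since $\|Z(\xi)\|\le1$, this forces $Z(\xi)v_i=u_i$ and $Z(\xi)^Tu_i=v_i$. Therefore
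$$|B(\xi)|=Z(\xi)^TB(\xi),\qquad|B(\xi)^T|=Z(\xi)B(\xi)^T .$$
Since $B(\xi)$ is linear in $\xi$, taking expectations gives
$$\mathbb E|B(\xi)|=\tau\sum_kG_k^TB_k,\qquad\mathbb E|B(\xi)^T|=\tau\sum_kG_kB_k^T .\tag{10}$$

(iii) *Comparison.* The sum $\sum_kG_k^TB_k$ is the block row $(G_1^T,\dots,G_N^T)$ times the block column of the $B_k$. The other sum in (10) has the same form. Thus
$$\Big\|\sum_kG_k^TB_k\Big\|_F^2\le\Big\|\sum_kG_k^TG_k\Big\|\,\|\mathbf B\|_F^2,\qquad\Big\|\sum_kG_kB_k^T\Big\|_F^2\le\Big\|\sum_kG_kG_k^T\Big\|\,\|\mathbf B\|_F^2 .$$
Combining these bounds with (6) and (10), we obtain
$$2\kappa\|\mathbf B\|_F^2\le2\tau^2\nu(\mathbf G)^2\|\mathbf B\|_F^2=2\tau^2\|\mathbf B\|_F^2 .$$
Since $\mathbf B\neq0$, we conclude that $\tau^2\ge\kappa$.

Lemmas 5 and 6 and steps (i)–(iii) apply in the same way to complex matrices, regarded as a real Euclidean space. The vector $\xi$ remains real. ∎

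**Theorem 3. Quality of the Rounding.** *For every $N$-tuple $\mathbf X$, the output $U\in\mathbb O$ of Algorithm 2 satisfies*
$$\nu(\mathbf X)^2\;\mathbb E\,q(U)\ \ge\ \frac{N+1}{2N}\,q(\mathbf X).$$
*In particular, $\mathrm{OPT}\ge\frac{N+1}{2N}\mathrm{OPT}_N$.*

*Proof.* Assume $q(\mathbf X)>0$, and let $\mathbf A=Q\mathbf X$. We have $\mathbb E\,q(X(\xi))=q(\mathbf X)$. Since $Q\succeq0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|A(\xi)\|_*=\mathbb E\langle QX(\xi),U\rangle\le\sqrt{q(\mathbf X)\;\mathbb E\,q(U)} .$$
Theorem 2 with $\mathbf G=\mathbf X$ gives $\sqrt\kappa\,q(\mathbf X)\le\nu(\mathbf X)\,\mathbb E\|A(\xi)\|_*$. Combine the two inequalities, square, and divide by $q(\mathbf X)$. ∎

**Theorem 4. Approximation Ratio One Half.** *Run Algorithm 1 with $\epsilon=1/(d+1)$, and apply Algorithm 2 to its output. For every instance of (1), the resulting matrix $U\in\mathbb O$ satisfies*
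$$\mathbb E\,q(U)\ \ge\ \tfrac12\,\mathrm{OPT}_d\ \ge\ \tfrac12\,\mathrm{OPT}.$$

*Proof.* Theorems 1 and 3 give $\mathbb E\,q(U)\ge\frac{d+1}{2d}\cdot\frac{d}{d+1}\mathrm{OPT}_d$. Lemma 1 gives the second inequality. ∎

Two remarks are in order. First, $q(U)\le\mathrm{OPT}$ always holds. So for $0<\gamma\le1/2$, one draw reaches $(1/2-\gamma)\mathrm{OPT}$ with probability at least $\gamma$, and repetition makes the failure probability exponentially small. Second, Theorem 3 does not depend on how $\mathbf X$ was found. One may also obtain $\mathbf X$ from a polynomial-time SDP solver. This yields the ratio $1/2-\gamma$ in randomized polynomial time without assuming exact solutions of (S.1). We do not claim that Algorithm 1 is faster than such a solver.

## 4. Discussions

We now consider the use of fewer copies, two classical inequalities, and other constraint sets.

**One Copy vs. Two Copies.** Without lifting, local optimality gives no guarantee. Let $n=r=4$, $S=\operatorname{diag}(1,1,-1,-1)$ and $q(X)=\gamma(\operatorname{tr}X)^2+(\operatorname{tr}SX)^2$ with $\gamma>0$. For skew-symmetric $K$,
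$$q(e^K)=16\gamma-4\gamma\|K\|_F^2+O(\|K\|_F^4).$$
So $I_4$ is a strict local maximizer of value $16\gamma$, although $q(S)=16$.

Two copies, joined into a complex matrix, remove this obstacle. For $Z=X_1+iX_2$ put $q(Z)=q(X_1)+q(X_2)$. The following guarantee uses only $2nr$ real variables and no SDP, and it already exceeds $1/(2\sqrt2)$. The second-order argument in its proof goes back to Haagerup [16].

**Theorem 5. Rounding a Complex Local Maximizer.** *Let $Z=X_1+iX_2$ be any local maximizer of $q$ on $\{Z\in\mathbb C^{n\times r}\mid Z^*Z=I_r\}$. Algorithm 2 applied to $(X_1,X_2)$ gives $\mathbb E\,q(U)\ge\frac38\mathrm{OPT}$.*

*Proof.* Extend $Q$ complex-linearly. The first- and second-order necessary conditions provide a Hermitian matrix $\Lambda$ such that $QZ=Z\Lambda$ and
$$q(Y)\le\operatorname{tr}(Y\Lambda Y^*)\quad\text{whenever }Z^*Y+Y^*Z=0.\tag{11}$$
In particular, $\operatorname{tr}\Lambda=q(Z)$. Taking $Y=iZvv^*$ for unit vectors $v$ shows that $\Lambda\succeq0$.

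Let $W$ solve (1), and put $B=W^TZ$, so that $\|B\|\le1$. Both $Y=W-ZB$ and $Y=i(W+ZB)$ are allowed in (11). Adding the two inequalities gives
$$q(W)+q(ZB)\le\operatorname{tr}(W\Lambda W^T)+\operatorname{tr}(B\Lambda B^*)\le2\operatorname{tr}\Lambda .$$
Hence $q(Z)\ge\mathrm{OPT}/2$. Taking real parts in $Z^*Z=I_r$ and $ZZ^*\preceq I_n$ shows that $(X_1,X_2)\in\mathcal C_2$. Theorem 3 with $N=2$ supplies the remaining factor $3/4$. ∎

**Best Constants in Two Classical Inequalities.** The first corollary determines the constant that was left between $1/\sqrt3$ and $1/\sqrt2$ in [15]. For $1\times1$ matrices it is Szarek's inequality [20].

**Corollary 1.** *For independent uniform signs $\xi_k$ and real or complex matrices $A_k$,*
$$\mathbb E\Big\|\sum_k\xi_kA_k\Big\|_*\ \ge\ \frac1{\sqrt2}\ \inf_{A_k=B_k+C_k}\Big\{\operatorname{tr}\Big(\sum_kB_kB_k^*\Big)^{1/2}+\operatorname{tr}\Big(\sum_kC_k^*C_k\Big)^{1/2}\Big\},$$
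*and the constant $1/\sqrt2$ cannot be increased.*

*Proof.* The set $\mathcal C_N$ is the intersection of two unit balls: those of the spectral norms of the block row and of the block column. The two traces are the corresponding dual norms. The infimum therefore equals $\max_{\mathbf G\in\mathcal C_N}\langle\mathbf A,\mathbf G\rangle$, and Theorem 2 applies. Equality holds for the scalars $A_1=A_2=1$. ∎

The second corollary shows that Haagerup's little Grothendieck inequality [16] holds over the reals with the same constant as over the complex numbers.

**Corollary 2.** *Let $L$ be a linear map from $\mathbb R^{n\times r}$ to a real Hilbert space, with $\|LX\|_2\le\|X\|$ for all $X$. Then*
$$\sum_{k=1}^N\|LX_k\|_2^2\ \le\ \frac N{N+1}\Big(\Big\|\sum_kX_kX_k^T\Big\|+\Big\|\sum_kX_k^TX_k\Big\|\Big),$$
*and the constant is best possible for every $N$.*

*Proof.* Apply Theorem 3 to $q(X)=\|LX\|_2^2$, for which $q(U)\le1$. Equality holds when $r=1$, $n=N$, $L$ is the identity and the $X_k$ are the standard basis vectors. ∎

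**Extensions to Other Constraints.** Let $\mathcal S$ be a compact set whose convex hull is the image of a spectral norm ball under a given linear map $\Pi$. Suppose that linear functions can be maximized over $\mathcal S$. The ball is the convex hull of $\mathbb O$. Hence a convex quadratic form $p$ has the same maximum on $\mathcal S$ as $p\circ\Pi$ has on $\mathbb O$.

Apply Theorem 4 to $p\circ\Pi$, and then maximize $\langle\nabla p(\Pi U),\cdot\rangle$ over $\mathcal S$. By convexity, the point obtained has value at least $p(\Pi U)$. The ratio $1/2$ therefore carries over to $\mathcal S$. Letting $\Pi$ extract diagonal blocks covers any product of binary, spherical and orthogonality constraints. Letting $\Pi X=(X+X^T)/2$ covers symmetric orthogonal matrices.

## 5. Optimality of the Bounds

Our claims concern the worst case, so we compare them with extremal instances rather than with experiments. Both constructions below come from earlier work.

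### 5.1 Tightness of the Rounding

We use the exterior algebra example of Haagerup and Itoh [17].

**Theorem 6. Exact Gap of the Lifted Problem.** *For every odd $N$ there is an instance of (1) with $\mathrm{OPT}=\frac{N+1}{2N}\mathrm{OPT}_N$.*

*Proof.* Write $N=2\ell+1$. Let $C_k:\Lambda^\ell\mathbb R^N\to\Lambda^{\ell+1}\mathbb R^N$ be exterior multiplication by the $k$th basis vector. Both spaces have dimension $n=r=\binom N\ell$. Counting in the standard bases gives
$$\sum_kC_k^TC_k=(\ell+1)I,\qquad\sum_kC_kC_k^T=(\ell+1)I,\qquad\langle C_j,C_k\rangle=h\,\delta_{jk},\qquad h=\binom{2\ell}{\ell}.$$
For a unit vector $a$, the map $C(a)$ is exterior multiplication by $a$. It is a partial isometry of rank $h$.

Let $q(X)=\sum_k\langle C_k,X\rangle^2$. Then
$$\mathrm{OPT}=\max_{\|a\|_2=1}\ \max_{X\in\mathbb O}\ \langle C(a),X\rangle^2=\max_{\|a\|_2=1}\|C(a)\|_*^2=h^2 .$$
The tuple $X_k=C_k/\sqrt{\ell+1}$ is feasible for (2), and its value is $Nh^2/(\ell+1)=\frac{2N}{N+1}h^2$. By Theorem 3, no feasible tuple does better. ∎

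### 5.2 Hardness beyond One Half

Briët, Regev and Saket [7] prove the following. For every fixed $\gamma>0$, it is NP-hard to approximate $\max_{\|a\|_2=1}\|F(a)\|_*$ within the factor $1/\sqrt2+\gamma$, where the input is a linear map $F:\mathbb C^p\to\mathbb C^{s\times s}$.

Given such a map, identify $\mathbb C^p$ with $\mathbb R^{2p}$ and define
$$\tilde F(a)=\begin{pmatrix}\operatorname{Re}F(a)&-\operatorname{Im}F(a)\\ \operatorname{Im}F(a)&\operatorname{Re}F(a)\end{pmatrix},\qquad q(X)=\|\tilde F^{*}X\|_2^2,$$
where $\tilde F^*$ is the adjoint map. Each singular value of $F(a)$ appears twice in $\tilde F(a)$. With $n=r=2s$ we therefore have
$$\mathrm{OPT}=4\max_{\|a\|_2=1}\|F(a)\|_*^2 .$$
Approximating (1) within any fixed ratio above $1/2$ is thus NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio in Theorem 4 is the best constant attainable in randomized polynomial time.

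## 6. Conclusions and Future Work

The approximation threshold for convex quadratic maximization under real orthogonality constraints is exactly $1/2$. It is attained by a lifted exact penalty method followed by one step of the generalized power method from a random combination of the copies. The same analysis determines the best constants in the nuclear norm Khintchine inequality for signs and in the real little Grothendieck inequality for matrices.

Two questions remain. **(i)** Our rounding uses $Q\succeq0$. For general real bilinear objectives, the threshold is still only known to lie between $1/(2\sqrt2)$ and $1/2$. **(ii)** Two copies give the ratio $3/8$, and $nr$ copies give $1/2$. We do not know whether local optimization reaches $1/2-\gamma$ with a number of copies that depends only on $\gamma$.

## Appendix A: Solving the Dual Subproblem

Step (S.2) of Algorithm 1 maximizes
$$2\langle\mathbf X,\mathbf V\rangle+\mu\log\det(\mathbf V\mathbf V^T)\quad\text{over }\|\mathbf V\|_F^2\le r .$$
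The objective is upper semicontinuous and equals $-\infty$ exactly at singular matrices. So a maximizer exists, and every maximizer is invertible. It satisfies $\langle\mathbf X,\mathbf V\rangle\ge0$, since otherwise $-\mathbf V$ would be better. Scaling it up would strictly increase the objective, so $\|\mathbf V\|_F^2=r$.

Let $\mathbf X=U_1\operatorname{diag}(\omega)U_2^T$ be an SVD. By von Neumann's trace inequality we may take $\mathbf V=U_1\operatorname{diag}(s)U_2^T$, where $s>0$ maximizes the concave function $\sum_i(\omega_is_i+\mu\log s_i)$ subject to $\sum_is_i^2\le r$. The optimality condition $\omega_i+\mu/s_i=\theta s_i$ gives
$$s_i=\frac{\omega_i+\sqrt{\omega_i^2+4\mu\theta}}{2\theta}.$$
Each $s_i$ decreases from $\infty$ to $0$ as $\theta$ runs over $(0,\infty)$. Hence exactly one $\theta$ satisfies $\sum_is_i^2=r$, and bisection finds it.
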